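# How Many Slicing Schemes Can Be Fused? Sharp Thresholds for Fused Inverse Regression and a Regularized Estimator With No Threshold

Claude

*Autonomous unpublished manuscript*

Cook and Zhang (2014) proved that optimally fusing a fixed set of slicing schemes cannot increase the asymptotic variance of inverse regression. We let the set grow with the sample size $n$, for a continuous response and a fixed number of predictors satisfying the linearity and coverage conditions. With finite fourth moments, a ridge version of their estimator FIRE obeys their variance inequality along every increasing sequence of sets, however fast it grows. Under sixteen moments and two nondegeneracy conditions, we also expand the unregularized estimators with slice numbers $3,\ldots,K$, where $K\to\infty$. In the range $K^2\log n=o(n)$, FIRE has an explicit bias term of order $K^2/n$. Its coefficient can be nonzero, and then FIRE keeps its optimal limit in this range exactly when $K=o(n^{1/4})$. The block diagonal estimator DIRE has the same optimal limit whenever $K=o(n^{1/2})$. For conditionally symmetric predictors, FIRE keeps that limit throughout $K^2\log n=o(n)$.

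KEY WORDS: Central subspace; Farey sequence; Inverse regression estimator; Many moment conditions; Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction seeks a few linear combinations $\beta^TX$ of a predictor $X\in\mathbb R^p$ such that the response $Y$ is independent of $X$ given $\beta^TX$. The smallest subspace $\operatorname{span}(\beta)$ with this property is the central subspace. Inverse regression methods estimate it from the means of $X$ within slices of $Y$, so their users must decide how to slice.

For sliced inverse regression (Li 1991), the effect of a growing number of slices was studied by Hsing and Carroll (1992) and Zhu and Ng (1995). Zhu, Zhu, and Feng (2010) averaged over all cut points, and Wang (2022) selected slices from the data. Cook and Ni (2005) weighted the slice means optimally to obtain the inverse regression estimator (IRE). Cook and Zhang (2014) then combined a set $H$ of slicing schemes. Their Theorem 2 shows that the fully weighted combination, FIRE, is asymptotically at least as precise as IRE with any scheme in $H$. It gives no such guarantee for the block diagonal combination, DIRE.

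That theorem holds $H$ fixed. It suggests that adding schemes is harmless, but the slice numbers $3,\ldots,K$ create about $0.3K^2$ cells, and a weight must be estimated for each. In this article we determine how far the conclusion extends when $H$ grows, and we give a modification for which no growth restriction is needed.

The closest earlier work concerns estimation with $m$ moment conditions. Donald, Imbens, and Newey (2003) proved efficiency of generalized method of moments estimators under conditions requiring at least $m^2/n\to0$. For fixed $m$, Newey and Smith (2004) traced a second-order bias to estimated weights and third moments. Carroll and Cline (1988) showed the importance of symmetry when weights are estimated from replicates. Our expansion reflects the same mechanism. It holds for $m=o(n/\log n)$, covers slices at sample quantiles, and includes a further bias term caused by the regression residuals in FIRE's weights. Ridge regularization of infinitely many moment conditions is due to Carrasco and Florens (2000); see also Bennett and Kallus (2023). Cook and Zhang (2014, Section 8) suggested regularizing FIRE but did not analyze it.

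Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix. We write $P_n$ for a sample average, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Sample covariances have divisor $n$.

## 2. METHODOLOGY AND ESTIMATION

The following assumptions hold throughout. The data $(X_i,Y_i)$ are iid, $Y$ has a continuous distribution function $F$, $E|X|^4<\infty$, and $\Sigma=\operatorname{var}(X)>0$. The central subspace $\operatorname{span}(\beta)$ has known dimension $d$, with $1\le d<p$ and $p$ fixed. Finally, $E(X\mid\beta^TX)$ is affine in $\beta^TX$, which is the linearity condition.

Put $q=p-d$, and choose $\beta$ and a $p\times q$ matrix $\alpha$ with $(\beta,\alpha)^T\Sigma(\beta,\alpha)=I_p$. Define
$$U=\beta^T(X-EX),\qquad R=\alpha^T(X-EX),\qquad Z=(U^T,R^T)^T.$$
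Conditional independence and linearity give
$$E(R\mid Y,U)=E(R\mid U)=0.\tag{2.1}$$
A subspace near the central subspace equals $\operatorname{span}(\beta+\alpha\theta)$ for a unique $\theta\in\mathbb R^{q\times d}$. We measure the error of an estimator by its coordinate $\hat\theta$.

### 2.1 Review of FIRE and DIRE

For $h\ge2$, let $J_h(v)$ be the vector of indicators of the intervals $((k-1)/h,k/h]$, $k=1,\ldots,h$. Let $A_h\in\mathbb R^{h\times(h-1)}$ have orthonormal columns orthogonal to $1_h$. For a finite set $H$, stack the scores $A_h^TJ_h\{\operatorname{rank}(Y_i)/n\}$, $h\in H$, and regress them on $X_i$ with an intercept. Write $\hat\zeta$ for the slope matrix and $\hat\epsilon_i$ for the residuals, and set
$$x_i=\hat\Sigma^{-1}(X_i-\bar X),\qquad \hat\Gamma=P_n(\hat\epsilon\hat\epsilon^T\otimes xx^T).$$
A fused estimator is the span of a rank $d$ matrix $B\in\mathbb R^{p\times d}$ that, together with a coordinate matrix $\omega$, globally minimizes
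$$\operatorname{vec}(\hat\zeta-B\omega)^T\,\hat\Psi\,\operatorname{vec}(\hat\zeta-B\omega).\tag{2.2}$$
FIRE uses $\hat\Psi=\hat\Gamma^{-1}$ after redundant scores are deleted. IRE is the case of one scheme, and DIRE adds the IRE objectives over $h\in H$.

Let $B_0$ be a basis of $\operatorname{span}(B)^\perp$. By generalized least squares, the minimum of (2.2) over $\omega$ is
$$\operatorname{vec}(B_0^T\hat\zeta)^T\{(I\otimes B_0^T)\hat\Psi^{-1}(I\otimes B_0)\}^{-1}\operatorname{vec}(B_0^T\hat\zeta).\tag{2.3}$$
This has the continuously updated form of Hansen, Heaton, and Yaron (1996). Since $z^TM^{-1}z=\max_y(2y^Tz-y^TMy)$, for FIRE it equals
$$Q_{\mathcal P}=\sup_g\Big[2P_n(g^Tr)-P_n\big[\{(g-\Pi g)^Tr\}^2\big]\Big].\tag{2.4}$$
Here $\mathcal P$ is the common refinement of the schemes, $g$ ranges over $\mathbb R^q$-valued functions constant on its cells, $\Pi g$ is the least squares fit of $g$ on $(1,X)$, and $r_i=B_0^Tx_i$. We may replace $r$ by any basis of the centered linear functions of $X$ that have zero sample covariance with $B^TX$.

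We use (2.4) as the definition for any partition of the ranks into intervals. It agrees with (2.3) whenever $\hat\Gamma$ is nonsingular. This is almost surely so if $X$ has a density and each cell has at least $\binom{p+2}{2}$ observations, because a null vector of $\hat\Gamma$ would put all observations of some cell on a quadric.

### 2.2 A Regularized Fused Estimator

*Ridge FIRE* keeps all the scores and minimizes (2.2) with
$$\hat\Psi=\big\{\hat\Gamma+\lambda_n\operatorname{diag}(h^3I_{h-1}:h\in H)\otimes\hat\Sigma^{-1}\big\}^{-1}.\tag{2.5}$$
This matrix exists even when schemes share boundaries or some slices are empty.

## 3. ASYMPTOTIC PROPERTIES

### 3.1 The Limiting Variance

Let $H$ now be finite or infinite. Let $\mathcal G_H$ consist of the finite linear combinations, with coefficients in $\mathbb R^q$, of the entries of $J_h\{F(Y)\}$, $h\in H$. Put
$$e_g=g-Eg-\operatorname{cov}(g,U)U.$$
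We say that $H$ *covers* if $\operatorname{cov}(g,U)$ takes every value in $\mathbb R^{q\times d}$ as $g$ ranges over $\mathcal G_H$. This is the usual coverage condition.

For a covering $H$, consider the element of smallest norm in the $L^2$ closure of
$$\{e_g^TR:\ g\in\mathcal G_H,\ \operatorname{cov}(g,U)=c\}.\tag{3.1}$$
These sets are parallel affine spaces, so that element is linear in $c$. Write it as $\langle c,\psi_H\rangle$, and let $W_H=\operatorname{var}(\operatorname{vec}\psi_H)$.

**Lemma 1.**

(a) If $H_0\subset H$ and $H_0$ covers, then $W_H\le W_{H_0}$.

(b) If $\operatorname{var}\{E(U\mid Y)\}>0$, then all infinite sets cover and have the same $\psi_H=\psi$ and $W_H=W_\infty$. Moreover, $W_\infty\le W_{H_0}$ for every covering $H_0$, and $W_{H_k}\to W_\infty$ along every increasing sequence with infinite union.

(c) If $H$ is fixed, finite, and covering, and $\hat\Gamma$ has a nonsingular limit after redundant scores are deleted, then FIRE satisfies $\hat\theta=P_n\psi_H+o_p(n^{-1/2})$.

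Parts (a) and (c) restate the efficiency conclusion of Cook and Zhang's Theorem 2 for the estimated subspace. By part (b), $W_\infty$ is the best variance that their theorem can approach. A finite set need not reach it. For example, if $\operatorname{var}(R\mid U)=I_q$, minimizing over (3.1) gives
$$W_H=\big([\operatorname{var}\{E(U\mid\text{cell})\}]^{-1}-I_d\big)\otimes I_q.$$
This equals $W_\infty$ only when $E(U\mid Y)$ is constant on every cell.

### 3.2 Fusing Without a Growth Restriction

Our first theorem needs no smoothness, no bounds on conditional variances, and no moments beyond the fourth.

**Theorem 1.** Let $H_1\subset H_2\subset\cdots$ be any nonrandom finite sets whose union $H$ covers. Let $\lambda_n\to0$ and $n^{1/12}\lambda_n\to\infty$. Then ridge FIRE based on $H_n$ satisfies
$$\hat\theta=P_n\psi_H+o_p(n^{-1/2}),\qquad \sqrt n\operatorname{vec}\hat\theta\longrightarrow N(0,W_H).$$
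Thus its asymptotic variance is at most $W_{H_0}$ for every covering $H_0\subset H$. If $H$ is infinite, its variance is $W_\infty$, and the comparison holds for every covering $H_0$.

A constant sequence $H_n$ recovers the variance of FIRE. At the other extreme, $H_n=\{2,\ldots,n\}$ with $\lambda_n=1/\log n$ fuses every quantile scheme that the sample allows.

### 3.3 Expansion of the Unregularized Estimators

To study FIRE and DIRE themselves we add three conditions.

(C1) $E|X|^{16}<\infty$ and $\operatorname{var}\{E(U\mid Y)\}>0$.

(C2) $E\{\operatorname{var}(U\mid Y)\}>0$.

(C3) For some $c_0>0$, almost surely $\Pr(|v^TR-a|\ge c_0\mid U)\ge c_0$ for all unit vectors $v$ and all real $a$.

Condition (C2) says that no nonzero linear combination of $U$ is a function of $Y$. Condition (C3) holds if $R=\sigma(U)\xi$, where $\sigma$ is bounded away from zero and $\xi$ is independent of $U$ and has a density. This includes normal and multivariate $t$ predictors. The condition implies $E(RR^T\mid Y,U)\ge c_0^3I_q$. Define
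$$\Omega(Y)=E(RR^T\mid Y),\qquad b(Y)=E(|R|^2\psi)-E\{R^T\Omega(Y)^{-1}R\;\psi\mid Y\}.\tag{3.2}$$

We treat all three estimators together. For each $n$, take finitely many nonrandom partitions $\mathcal P_j$ of the ranks into intervals, with nonrandom weights $w_j>0$ summing to one. Let $n_s$ be the size of cell $s$, and let $L_n$ be the smallest cell size in these partitions.

**Theorem 2.** Assume (C1)–(C3) and
$$L_n/\log n\to\infty,\qquad \sum_jw_j\max_{s\in\mathcal P_j}n_s/n\to0.$$
Let $\hat\theta$ be the coordinate of a global minimizer of $\sum_jw_jQ_{\mathcal P_j}$.

(a) With $\bar b_s$ denoting the mean of $b(Y_i)$ over cell $s$,
$$\hat\theta=P_n\psi+\frac1n\sum_jw_j\sum_{s\in\mathcal P_j}\bar b_s+o_p(n^{-1/2}+L_n^{-1}).\tag{3.3}$$

(b) If $R$ and $-R$ have the same conditional distribution given $U$, then
$$\hat\theta=P_n\psi+o_p(n^{-1/2}).$$

Each cell therefore contributes a bias of order $1/n$, whatever its size. Part (b) applies to elliptical predictors satisfying (C1)–(C3). It does not follow from setting $b=0$ in (3.3), because $L_n^{-1}$ can be nearly as large as $1/\log n$.

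### 3.4 Sharp Thresholds

Cook and Zhang used the sets $H=\{3,\ldots,K\}$. For $K\ge4$, the fused cut points are the Farey fractions of order $K$. Put
$$b_0=Eb(Y)=E\big[R^T\{I_q-\Omega(Y)^{-1}\}R\;\psi\big].$$
Call an estimator *optimal* if $\sqrt n\operatorname{vec}\hat\theta\to N(0,W_\infty)$.

**Corollary 1.** Assume (C1)–(C3), and let $H_n=\{3,\ldots,K\}$ with $K=K_n\to\infty$.

(a) If $K^2\log n=o(n)$, then FIRE satisfies
$$\hat\theta=P_n\psi+\frac{3K^2}{\pi^2n}\,b_0+o_p(n^{-1/2}+K^2/n).$$

(b) If $K\log n=o(n)$, then DIRE satisfies
$$\hat\theta=P_n\psi+\frac{K}{2n}\,b_0+o_p(n^{-1/2}+K/n).$$
IRE with $K$ slices has the same expansion with bias $Kb_0/n$.

(c) FIRE is optimal if $K=o(n^{1/4})$, and DIRE and IRE are optimal if $K=o(n^{1/2})$. When $b_0\ne0$, these conditions are also necessary within the ranges of (a) and (b).

(d) Under the symmetry condition of Theorem 2(b), the estimators are optimal throughout their respective ranges in (a) and (b).

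In particular, suppose that $b_0\ne0$ and $n^{1/4}\ll K\ll(n/\log n)^{1/2}$. Then FIRE is not $\sqrt n$-consistent, while DIRE based on the same schemes is optimal. This reverses their ranking for fixed $H$.

The next result shows that this happens in an ordinary linear regression. Hence Theorem 1 is false without regularization.

**Proposition 1.** Let $U,\xi_1,\xi_2$ be independent, with $U,\xi_1$ standard normal and $\xi_2+1$ standard exponential. Put
$$Y=U+\xi_1,\qquad R=(1+\delta\sin U)^{1/2}\xi_2,\qquad X=(U,R)^T,\qquad 0<\delta<1.$$
Then all the assumptions on the distribution in Corollary 1 hold, and $b_0=e^{-1/2}\delta+o(\delta)$ as $\delta\to0$.

The range for FIRE in Corollary 1(d) is close to the largest in which $\hat\Gamma^{-1}$ can exist. With $m$ cells, $\hat\Gamma$ has dimension $p(m-1)$ and rank at most $n$. At $K=\lfloor\sqrt n\rfloor$ we have $m\sim3n/\pi^2$, so $\hat\Gamma$ is eventually singular if $p\ge4$.

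## 4. DISCUSSION

The variance inequality for fusing extends to arbitrarily fast growth of $H$ once the inner product matrix is regularized. Without regularization, and under (C1)–(C3), it can fail at $K\asymp n^{1/4}$. The leading bias requires both asymmetry of $R$ given $U$ and variation in $\Omega(Y)$. DIRE tolerates many more schemes and loses no first-order efficiency when $K\to\infty$ with $K=o(n^{1/2})$, which supports Cook and Zhang's practical preference for it.

Optimality here is relative to slicing schemes. Methods that use more than inverse means can have smaller variance; see Ma and Zhu (2013) and Ma, Jiang, and Henmi (2020). We have not tried to optimize the sixteen moments in (C1) or the exponent $1/12$ in Theorem 1. We give no limit theorem for unregularized FIRE beyond $K^2\log n=o(n)$, and no finite-sample rule for $\lambda_n$.

## APPENDIX: PROOFS

All the estimators are affine equivariant, so we take $X=Z$. Constants $C$ do not depend on $n$ or on the slicing.

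### A.1 Proof of Lemma 1(a) and (b)

Part (a) holds because the set (3.1) grows with $H$.

If $H$ is infinite, every continuous function of $F(Y)\in[0,1]$ is a uniform limit of members of $\mathcal G_H$. So $\mathcal G_H$ is dense among the functions $g(Y)$ with finite norm $[E\{(1+|R|^2)|g|^2\}]^{1/2}$. Both $e_g^TR\in L^2$ and $\operatorname{cov}(g,U)$ are continuous in this norm. Hence $H$ covers, and a vanishing correction to an approximating sequence restores the constraint in (3.1) exactly.

The closure of (3.1) is therefore unchanged if all such $g(Y)$ are allowed. This proves that $\psi_H$ does not depend on $H$ and that $W_\infty\le W_{H_0}$. Convergence follows because each $g\in\mathcal G_H$ uses finitely many schemes. ∎

### A.2 Proof of Theorem 1 and Lemma 1(c)

Write $\lambda=\lambda_n$ and $\varrho=n^{-1/8}$, so that $\varrho\lambda^{-3/2}\to0$.

*Step 1: the data matrix.* Multiply the scores of scheme $h$ by $h^{-3/2}$ and call the stacked vector $\hat\phi_i$. Let $\phi_i$ be the same vector with $F(Y_i)$ in place of the normalized rank. Both have norm at most one. In these scores, $\hat\Psi^{-1}=\hat\Gamma+\lambda I\otimes\hat\Sigma^{-1}$.

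Let $d_n=\max_i|\operatorname{rank}(Y_i)/n-F(Y_i)|=O_p(n^{-1/2})$. At most $h(2nd_n+1)$ observations change slice in scheme $h$. Since $\sum h^{-2}<\infty$, we have $P_n|\hat\phi-\phi|^2=O_p(n^{-1/2})$. Cauchy–Schwarz gives
$$P_n\big[|\hat\phi-\phi|^2\{1+|Z|^2+E(|Z|^2\mid Y)\}\big]=O_p(\varrho^2).\tag{A.1}$$

Put $\nu=\operatorname{cov}(U,\phi)$ and $\epsilon=\phi-E\phi-\nu^TU$. By coverage and nesting, $\nu\nu^T\ge I/C$ for large $n$. Let $\hat\nu$ and $\hat\eta$ be the first $d$ and last $q$ rows of $\hat\zeta$. From (A.1) and $\hat\Sigma=I+O_p(n^{-1/2})$,
$$|\hat\nu-\nu|+|\hat\eta|+|P_n\hat\phi-E\phi|=O_p(\varrho),\qquad P_n|x\hat\epsilon^T-Z\epsilon^T|^2=O_p(\varrho^2).\tag{A.2}$$
In particular, $\|\hat\Gamma\|=O_p(1)$.

Given the responses, the $R_i$ are independent and centered, so (A.1) gives $P_n\{R(\hat\phi-\phi)^T\}=O_p(n^{-1/2}\varrho)$. Substitute this in the normal equation
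$$\hat\Sigma_{RU}\hat\nu+\hat\Sigma_{RR}\hat\eta=P_n(R\hat\phi^T)-\bar R\,P_n\hat\phi^T.$$
We obtain
$$\hat\eta=P_n(R\epsilon^T)+O_p(n^{-1/2}\varrho),\qquad P_n(R\epsilon^T)=O_p(n^{-1/2}).\tag{A.3}$$

*Step 2: freezing the weights.* At the true subspace, (2.3) is $O_p\{(n\lambda)^{-1}\}$. For any orthonormal $B_0$, it is at least $|B_0^T\hat\zeta|^2/\|\hat\Psi^{-1}\|$. Since $\hat\nu\hat\nu^T$ is bounded below with probability tending to one, $\hat\theta=O_p\{(n\lambda)^{-1/2}\}$.

With $B_0^T=(-\theta,I_q)$, write (2.3) as
$$Q(\theta)=\langle\hat\eta-\theta\hat\nu,\ \hat{\mathcal K}_\theta^{-1}(\hat\eta-\theta\hat\nu)\rangle.$$
For $|\theta|\le1$ we have $\|\hat{\mathcal K}_\theta^{-1}\|=O_p(\lambda^{-1})$ and $\|\hat{\mathcal K}_\theta-\hat{\mathcal K}_0\|\le O_p(1)|\theta|$, uniformly in $\theta$.

Let $\tilde\theta$ minimize the quadratic $Q_0$ obtained by using $\hat{\mathcal K}_0$ throughout. It obeys the same bound as $\hat\theta$. At both points, $Q=Q_0\{1+O_p(n^{-1/2}\lambda^{-3/2})\}$. Strong convexity of $Q_0$ and $Q(\hat\theta)\le Q(\tilde\theta)$ then give
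$$|\hat\theta-\tilde\theta|^2\le O_p(1)\{Q_0(\hat\theta)-Q_0(\tilde\theta)\}=O_p(n^{-3/2}\lambda^{-5/2})=o_p(n^{-1}).$$
Fix $c\in\mathbb R^{q\times d}$. By generalized least squares, $\langle c,\tilde\theta\rangle=\langle\hat G,\hat\eta\rangle$, where $\hat G$ minimizes $\langle G,\hat{\mathcal K}_0G\rangle$ subject to $G\hat\nu^T=c$.

*Step 3: the fourth-order term.* Define $\mathcal K$ by $\langle G,\mathcal KG\rangle=E\{(R^TG\epsilon)^2\}$. By (A.2), uniformly in $G$,
$$\langle G,\hat{\mathcal K}_0G\rangle=P_n\{(R^TG\epsilon)^2\}+\lambda|G|^2+O_p(\varrho)|G|^2.$$
Expand the square using $G\epsilon=G(\phi-E\phi)-G\nu^TU$. Apart from $(R^TG\nu^TU)^2$, its coefficients are tensors of Frobenius norm at most $C(1+|Z|^3)$. Their averages are within $O_p(n^{-1/4})$ of their means, as truncation at $|Z|=n^{1/4}$ and a variance bound show.

The sampling error of the remaining term is $\Delta_n(G\nu^T)$, where $\Delta_n$ is a quadratic form on $\mathbb R^{q\times d}$ with $o_p(1)$ coefficients. No rate is available for it, but none is needed. Replacing $\nu$ by $\hat\nu$ costs $O_p(\varrho)|G|^2$, and $\Delta_n(G\hat\nu^T)$ is constant on the constraint set. Therefore $\hat G$ minimizes $\langle G,\tilde{\mathcal K}G\rangle$ on that set, for a symmetric $\tilde{\mathcal K}$ with
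$$\|\tilde{\mathcal K}-\mathcal K-\lambda I\|=O_p(\varrho).$$

*Step 4: passage to the limit.* Let $G_n$ minimize $\langle G,(\mathcal K+\lambda I)G\rangle$ subject to $G\nu^T=c$. The variable $R^TG_n\epsilon$ belongs to (3.1). Conversely, each member of (3.1) is eventually represented by a feasible $G$ of fixed norm. The minimum therefore tends to $E\langle c,\psi_H\rangle^2$. By Pythagoras' theorem,
$$R^TG_n\epsilon\to\langle c,\psi_H\rangle\ \text{ in }L^2,\qquad \lambda|G_n|^2\to0.\tag{A.4}$$

The Lagrange condition is $(\mathcal K+\lambda I)G_n=\Lambda_n\nu$, with $|\Lambda_n|\le C|G_n|$. The matrix
$$G^\dagger=G_n+(c-G_n\hat\nu^T)(\hat\nu\hat\nu^T)^{-1}\hat\nu$$
satisfies the sample constraint, and $|G^\dagger-G_n|=O_p(\varrho\lambda^{-1/2})$. For $V=\hat G-G^\dagger$ we have $V\hat\nu^T=0$ and $\langle V,\tilde{\mathcal K}\hat G\rangle=0$. Hence, with probability tending to one,
$$\tfrac12\lambda|V|^2\le-\langle V,\tilde{\mathcal K}G^\dagger-\Lambda_n\hat\nu\rangle\le|V|\,O_p(\varrho\lambda^{-1/2}).$$
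Thus $|\hat G-G_n|=o_p(1)$. Together with (A.3) and (A.4), this gives $\langle c,\hat\theta\rangle=P_n\langle c,\psi_H\rangle+o_p(n^{-1/2})$, proving Theorem 1.

For Lemma 1(c), take $\lambda=0$. Now $\|\hat{\mathcal K}_\theta^{-1}\|=O_p(1)$, so Step 2 holds with $\lambda^{-1}$ replaced by a constant. In fixed dimension, $\hat G$ converges to the population minimizer, and (A.3) finishes the proof. ∎

### A.3 Two Lemmas for Theorem 2

Write $f_s=n_s/n$, let a bar with subscript $s$ denote a cell mean, and let $s(i)$ be the cell containing $i$. For $\tau=(a,T)\in\mathbb R^q\times\mathbb R^{q\times d}$, put
$$r=R-a-TU,\qquad S_s=\overline{(rr^T)}_s.$$

Call an interval partition *admissible* if all its cells have size at least $L_n$, and *fine* if in addition they have size at most $n\delta_n$. Choose $\delta_n\to0$ so slowly that $n\delta_n\ge2L_n$, $\sqrt n\delta_n\to\infty$, and the $\mathcal P_j$ that are not fine have total weight tending to zero. Any more slowly vanishing sequence also works. Every admissible partition has a fine refinement.

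A quantity is *controlled* if it is $O_p(1)$ uniformly over admissible partitions and $|\tau|\le\delta_n$. It is *negligible* if it is also $o_p(1)$ uniformly over fine partitions and these $\tau$. Splitting a sum into fine and other partitions and applying Markov's inequality gives the following rule:

> (∗) If $\eta_j$ is negligible, and the conditional $L^1$ norms of the $\xi_j$ given a common σ-field are uniformly $O_p(a_n)$, then $\sum_jw_j\eta_j\xi_j=o_p(a_n)$.

A *cell statistic of degree $k$* is a sum $\sum_sf_s\Phi_s$. Here $\Phi_s$ is a fixed polynomial in $\tau$, the entries of $S_s^{-1}$, and cell means of monomials in $Z$, and the degrees of the monomials in each product add to at most $k$. Its *limit* is obtained by setting $\tau=0$, replacing cell means by conditional means given $Y$, and taking the expectation.

**Lemma A.1.**

(i) With probability tending to one, $S_s\ge c_1I$ for all $\tau$ and all rank intervals of size at least $L_n$, where $c_1=c_0^3/2$.

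(ii) For integrable $h(Y,Z)$, the quantity $n^{-1}\sum_i|\bar h_{s(i)}-E(h\mid Y_i)|$ is negligible.

(iii) A cell statistic of degree at most 10 differs from its limit by a negligible quantity.

*Proof.* Part (i) uses the small-ball method (Koltchinskii and Mendelson 2015). Given the responses, the $Z_i$ are independent. The events $\{|v^T(R-a-TU)|\ge c_0\}$, $|v|=1$, form a VC class, and each has conditional probability at least $c_0$. By symmetrization and Sauer's lemma, the largest deviation of their frequencies in $s$ has conditional mean at most $C(\log n_s/n_s)^{1/2}$. By the bounded differences inequality, for large $n$ it exceeds $c_0/2$ with probability at most $\exp(-c_0^2n_s/8)$. A union bound over at most $n^2$ intervals proves (i).

For (ii), cell averaging is a contraction in $L^1(P_n)$, so it suffices to consider bounded $h$. Hoeffding's inequality and the same union bound allow us to replace $h$ by $E(h\mid Y)$. Approximate this in $L^1$ by a continuous function of $F(Y)$. The values $F(Y_i)$ in a fine cell differ by at most $\delta_n+2d_n$, which proves (ii).

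For (iii), part (i) and Hölder's inequality give $|\Phi_s|\le C\,\overline{\{(1+|Z|)^{10}\}}_s$. Thus $\sum_sf_s|\Phi_s|^{8/5}\le CP_n(1+|Z|)^{16}=O_p(1)$. By (ii) and continuity, $\Phi_{s(i)}$ approaches its population counterpart at $Y_i$ in empirical measure, uniformly over fine partitions. The moment bound upgrades this to convergence in $L^1(P_n)$, and the law of large numbers finishes the proof. ∎

Refinement increases $\sum_sf_s|\bar R_s|^2$, and its limit is zero. Consequently,
$$\sum_sf_s|\bar R_s|^2=o_p(1)\quad\text{uniformly over all admissible partitions.}\tag{A.5}$$

Define
$$\|g\|_r^2=P_n\{(g^Tr)^2\},\qquad \mathcal C_n(g)=\|g-\Pi g\|_r^2+|P_ng|^2,$$
$$Q(\tau)=\sup_g\{2P_n(g^Tr)-\mathcal C_n(g)\},$$
where the supremum is over cellwise constant $g$. When $P_nr=0$, this equals (2.4), since adding a constant to $g$ then changes only $|P_ng|^2$.

Put $\tilde Z=(1,Z^T)^T$, and define a matrix $D$ for each observation by
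$$D^Tg=\begin{pmatrix}\operatorname{vec}(g\tilde Z^T)\\ (g^Tr)\operatorname{vec}(r\tilde Z^T)\end{pmatrix}.$$
Since $\Pi g=P_n(g\tilde Z^T)\{P_n(\tilde Z\tilde Z^T)\}^{-1}\tilde Z$, expanding the square gives, for every function $g$,
$$\mathcal C_n(g)=\|g\|_r^2+(P_nD^Tg)^TN(P_nD^Tg).\tag{A.6}$$
The symmetric matrix $N$ has fixed dimension and does not depend on the partition. It is a quadratic polynomial in $\tau$ whose coefficients are smooth functions of sample moments of order at most four. Set
$$\rho=\sum_sf_s\bar r_s^TS_s^{-1}\bar r_s,\qquad u=\sum_sf_s\bar D_s^TS_s^{-1}\bar r_s,\qquad G=\sum_sf_s\bar D_s^TS_s^{-1}\bar D_s.$$
These are cell statistics of degrees 2, 4, and 6. Each derivative in $\tau$ raises the degree by at most two. By (A.5) and $|u|^2\le\|G\|\rho$, both $\rho$ and $u$ are $o_p(1)$ uniformly over admissible partitions and $|\tau|\le\delta_n$.

**Lemma A.2.** With probability tending to one, for all admissible partitions and $|\tau|\le\delta_n$,
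$$Q(\tau)=\rho-u^TMu,\qquad M=(I+NG)^{-1}N.\tag{A.7}$$
The matrices $(I+NG)^{-1}$ and $M$, and their first two derivatives, are controlled.

*Proof.* For $B\in\mathbb R^{q\times d}$, the minimum of $\|g-BU\|_r^2$ over cellwise constant $g$ is a quadratic form in $B$. Its coefficients are cell statistics of degree 6, and its limit is
$$\min_{g(Y)}E[\{(g-BU)^TR\}^2]\ \ge\ c_0^3\operatorname{tr}[B\,E\{\operatorname{var}(U\mid Y)\}B^T].$$
Refinement lowers the minimum. By (C2), it is therefore at least $|B|^2/C$ for all admissible partitions, with probability tending to one.

Take a cellwise constant $g$ with $\|g\|_r=1$, so that $P_n|g|^2\le1/c_1$. Write $\Pi g=a_g+B_UU+B_RR$. By (A.5) and $P_n(\tilde Z\tilde Z^T)\to I$, we have $B_R=o_p(1)$ and $a_g=P_ng+o_p(1)$, uniformly. The preceding paragraph gives $|B_U|\le C\mathcal C_n(g)^{1/2}+o_p(1)$. Hence
$$1\le\|g-\Pi g\|_r+\|\Pi g\|_r\le C\mathcal C_n(g)^{1/2}+o_p(1).$$
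It follows that $\mathcal C_n(g)\ge\|g\|_r^2/C$, uniformly, with probability tending to one.

Give the cellwise constant functions the norm $\|\cdot\|_r$, and define $(\mathcal Dy)_s=S_s^{-1}\bar D_sy$. Then $\mathcal D^*\mathcal D=G$, and we have shown that $I+\mathcal DN\mathcal D^*\ge I/C$. The identity
$$(I+NG)^{-1}=I-N\mathcal D^*(I+\mathcal DN\mathcal D^*)^{-1}\mathcal D$$
bounds the inverse. The Woodbury formula gives (A.7), and Lemma A.1(iii) bounds the derivatives. ∎

We also need the population version. On the Hilbert space of functions $g(Y)$ with squared norm $E\{(g^TR)^2\}$, let
$$\mathcal C(g)=E\{(e_g^TR)^2\}+|Eg|^2.$$
The same argument shows that $\mathcal C$ is coercive. Fix $t\in\mathbb R^{q\times d}$, and let $g_t$ maximize $2E(g^TtU)-\mathcal C(g)$. Its first-order conditions are
$$Eg_t=0,\qquad E\{(e_g^TR)(e_{g_t}^TR)\}=\langle t,\operatorname{cov}(g,U)\rangle\quad\text{for all }g.$$
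The map $\mathcal It=\operatorname{cov}(g_t,U)$ is therefore symmetric, and it is positive definite by (C1). These conditions also identify the smallest element in (3.1):
$$e_{g_t}^TR=g_t^TR-R^T(\mathcal It)U=\langle\mathcal It,\psi\rangle.\tag{A.8}$$

Let $\partial$ denote differentiation along $r=R+\varepsilon tU$ at $\varepsilon=0$. Let $\kappa$ be the limit of $M\partial u$, and put $\ell=tU-D\kappa$, with $D$ evaluated at $\tau=0$. The limit of $\partial u$ is $E\{E(D\mid Y)^T\Omega(Y)^{-1}tE(U\mid Y)\}$. Solving the population problem with (A.6) thus gives
$$g_t=\Omega(Y)^{-1}E(\ell\mid Y),\qquad \kappa=N_\infty E(D^Tg_t),\tag{A.9}$$
where $N_\infty$ is the limit of $N$.

### A.4 Proof of Theorem 2

*Step 1: consistency.* A minimizer exists because (2.4) is lower semicontinuous on the compact set of subspaces. At $\tau=(\bar R,0)$, the objective is $o_p(1)$ by (A.7).

For an arbitrary subspace, take $r=V^T(Z-\bar Z)$ with $V^TV=I_q$. In (2.4), choose $g=\varepsilon\bar r_s$ on cell $s$ and optimize over $\varepsilon$. With probability tending to one, this gives
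$$Q_{\mathcal P}\ge C^{-1}\Big(\sum_sf_s|\bar r_s|^2\Big)^2.$$
On fine partitions, the inner sum converges uniformly in $V$ to $\operatorname{tr}[V^T\operatorname{var}\{E(Z\mid Y)\}V]$. By (C1), the first $d$ rows of a minimizing $V$ tend to zero.

We can therefore represent the minimizer by $\hat\tau=(\bar R-\hat T\bar U,\hat T)$ with $\hat T=o_p(1)$. Enlarge $\delta_n$ so that $|\hat\tau|<\delta_n$ with probability tending to one. Since $r$ has zero sample covariance with $U+\hat\theta^TR$,
$$\hat\theta=(\hat\Sigma_{RR}-\hat T\hat\Sigma_{UR})^{-1}(\hat T\hat\Sigma_{UU}-\hat\Sigma_{RU})=\hat T-P_n(RU^T)+o_p(n^{-1/2}).\tag{A.10}$$

*Step 2: the first-order condition.* By Lemmas A.1 and A.2, the gradient of $Q$ is negligible. Terms containing $u$ drop out of the limit of its Hessian. By the population Woodbury formula, half the Hessian in direction $(a,t)$ differs by a negligible quantity from
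$$\max_g\,[2E\{g^T(a+tU)\}-\mathcal C(g)]=|a|^2+\langle t,\mathcal It\rangle.$$
Differentiate $\sum_jw_jQ_j(\bar R-T\bar U,T)$ at $\hat T$ and expand about $\tau=0$. As $\bar R$ and $\bar U$ are $O_p(n^{-1/2})$,
$$\langle\mathcal It,\hat T\rangle=\tfrac12\sum_jw_j\,\partial Q_j+o_p(|\hat T|+n^{-1/2}).\tag{A.11}$$

From now on $\tau=0$. Put $\gamma_s=S_s^{-1}\bar R_s$ and $\Theta_s=\overline{(tUR^T)}_s$. Differentiating (A.7) gives
$$\tfrac12\partial Q=\Xi-\mathcal E,\tag{A.12}$$
where
$$\Xi=\sum_sf_s(\gamma_s^T\bar\ell_s-\gamma_s^T\Theta_s\gamma_s),\qquad \mathcal E=u^T(M\partial u-\kappa)+\tfrac12u^T(\partial M)u.$$

*Step 3: expansion within cells.* Let $E'$ denote expectation given the responses. Put
$$\Omega_s=E'S_s,\qquad g_s=\Omega_s^{-1}E'\bar\ell_s,\qquad \Delta_s=\bar\ell_s-S_sg_s,\qquad \mu_s^{16}=E'\,\overline{\{(1+|Z|)^{16}\}}_s.$$
The sum $\sum_sf_s\mu_s^{16}$ is $O_p(1)$ and does not depend on the partition. Exactly,
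$$\Xi=\sum_sf_s\bar R_s^Tg_s+\sum_sf_s\chi_s,\qquad \chi_s=\bar R_s^TS_s^{-1}\Delta_s-\gamma_s^T\Theta_s\gamma_s.\tag{A.13}$$

The variables $\bar R_s$, $S_s-\Omega_s$, $\Theta_s$, and $\Delta_s$ are conditionally centered, and $|g_s|\le C\mu_s^3$. By the Marcinkiewicz–Zygmund inequality, their conditional norms satisfy
$$\|\bar R_s\|_{16}\le\frac{C\mu_s}{\sqrt{n_s}},\qquad \|S_s-\Omega_s\|_8+\|\Theta_s\|_8\le\frac{C\mu_s^2}{\sqrt{n_s}},\qquad \|\Delta_s\|_{16/3}\le\frac{C\mu_s^5}{\sqrt{n_s}}.\tag{A.14}$$
In moment bounds involving $S_s^{-1}$, we insert the indicator of $\{S_s\ge c_1I\}$. By Lemma A.1(i), this changes nothing with probability tending to one.

By Lemma A.1(ii) and (A.9), $\Omega_{s(i)}-\Omega(Y_i)$ and $g_{s(i)}-g_t(Y_i)$ tend to zero in empirical measure, uniformly over fine partitions. The conditional variance of $\sum_sf_s\bar R_s^Tg_s-P_n(g_t^TR)$ is $n^{-1}$ times
$$\frac1n\sum_i\{g_{s(i)}-g_t(Y_i)\}^T\Omega(Y_i)\{g_{s(i)}-g_t(Y_i)\}.$$
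The summands have a controlled mean square, by Hölder's inequality and (C1), so this average is negligible. Rule (∗) gives
$$\sum_jw_j\sum_{s\in\mathcal P_j}f_s\bar R_s^Tg_s=P_n(g_t^TR)+o_p(n^{-1/2}).\tag{A.15}$$

By (A.14), replacing $\chi_s$ by $\bar R_s^T\Omega_s^{-1}\Delta_s$ has conditional $L^1$ error at most $C\mu_s^8n_s^{-3/2}$. The total error is $O_p(L_n^{-3/2})$. The replacements are conditionally independent across cells, so their sum with weights $f_s$ has conditional variance at most
$$C\sum_sf_s^2\mu_s^{12}n_s^{-2}=O_p\{(nL_n)^{-1}\}.\tag{A.16}$$
Its conditional mean is
$$\frac1n\sum_s\frac1{n_s}\sum_{i\in s}E'\{R_i^T\Omega_s^{-1}(\ell_i-R_iR_i^Tg_s)\}.$$
Replacing $\Omega_s$ and $g_s$ here by $\Omega(Y_i)$ and $g_t(Y_i)$ costs $L_n^{-1}$ times a negligible quantity, by the argument used for (A.15).

*Step 4: the bias.* The population form of (A.6) holds for functions of $(Y,Z)$, with $\Pi$ the population regression on $(1,Z)$. Polarizing it and using (A.9) gives
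$$E\{h^T(\ell-RR^Tg_t)\}=E(h^TtU)-E[\{(h-\Pi h)^TR\}(e_{g_t}^TR)].$$
Take $h=\varphi(Y)\Omega(Y)^{-1}R$ with $\varphi$ bounded. By (2.1), $E(h^TtU)=0$ and $\Pi h=(E\varphi)R$. Since $\varphi$ is arbitrary, (A.8) yields
$$E\{R^T\Omega(Y)^{-1}(\ell-RR^Tg_t)\mid Y\}=\langle\mathcal It,b(Y)\rangle.$$
Write $b_n$ for the bias term in (3.3), and note that $|b_n|\le L_n^{-1}P_n|b|$. We have shown that
$$\sum_jw_j\Xi_j=P_n(g_t^TR)+\langle\mathcal It,b_n\rangle+o_p(n^{-1/2}+L_n^{-1}).$$

Apply the decomposition of $\gamma_s^T\bar\ell_s$ in (A.13) with a column of $D$ in place of $\ell$. By (A.14), $u$ has conditional $L^1$ norm uniformly $O_p(n^{-1/2}+L_n^{-1})$. Both $M\partial u-\kappa$ and $(\partial M)u$ are negligible, so (∗) gives $\sum_jw_j\mathcal E_j=o_p(n^{-1/2}+L_n^{-1})$.

Let $t$ range over a basis. Since $\mathcal I$ is invertible, (A.8) and (A.10)–(A.12) prove part (a).

*Step 5: the symmetric case.* Condition on all $Y_i$, $U_i$, and unordered pairs $\{R_i,-R_i\}$. The signs of the $R_i$ are then independent and uniform, and every $S_s$ is fixed.

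Consider a cell statistic of degree at most 8 in which every product has odd total degree in $R$. Its cell terms are conditionally independent and centered. Each product contains the mean of an odd monomial $h$, whose conditional second moment is $n_s^{-1}\overline{(h^2)}_s$. Bounding the other factors by means of absolute values shows that the statistic has conditional second moment at most
$$Cn^{-1}P_n(1+|Z|)^{16}.\tag{A.17}$$

Label a column of $D$ by $+$ or $-$ according as it is even or odd in $R$, and let $\Upsilon$ be the diagonal matrix of these signs. Changing every $R_i$ to $-R_i$ has the following effect:
$$u\mapsto-\Upsilon u,\qquad \partial u\mapsto\Upsilon\partial u,\qquad G\mapsto\Upsilon G\Upsilon,\qquad \partial G\mapsto-\Upsilon(\partial G)\Upsilon.$$
The matrices $N$ and $M$ transform like $G$. Let $\vartheta$ be the sum of the norms of the odd blocks
$$u_+,\quad \partial u_-,\quad G_{+-},\quad \partial G_{++},\quad \partial G_{--},\quad N_{+-},\quad \partial N_{++},\quad \partial N_{--}.$$
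The first five obey (A.17). The last three do not depend on the partition and have population value zero, so they are $O_p(n^{-1/2})$ by the central limit theorem. Hence $\sum_jw_j\eta_j\vartheta_j=o_p(n^{-1/2})$ for every negligible $\eta_j$.

The sign change moves $G,N,\partial G,\partial N$ by $O(\vartheta)$. By Lemma A.2 and the resolvent identity, it moves $M$ and $\partial M$ by a controlled multiple of $\vartheta$. Thus $M_{+-}$, $\partial M_{--}$, and $(M\partial u)_-$ are bounded by controlled multiples of $\vartheta$. In the population, $\kappa_-=0$. Separating the $+$ and $-$ coordinates in $\mathcal E$ now gives, uniformly,
$$|\mathcal E|\le O_p(1)\,\vartheta\,(|M\partial u-\kappa|+|u|).$$
Therefore $\sum_jw_j\mathcal E_j=o_p(n^{-1/2})$.

Since $\kappa_-=0$, the function $\ell$ is even in $R$. So $\chi_s1\{S_s\ge c_1I\}$ changes sign when all $R_i$ in cell $s$ do, and its $E'$-mean is exactly zero. By (A.14), the sum of these terms with weights $f_s$ obeys the variance bound (A.16). Together with (A.15), this gives
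$$\sum_jw_j\Xi_j=P_n(g_t^TR)+o_p(n^{-1/2}).$$
Equations (A.8) and (A.10)–(A.12) prove part (b). ∎

### A.5 Proof of Corollary 1

We use three classical facts about the Farey fractions of order $K$ in $[0,1]$. Their number is asymptotic to $3K^2/\pi^2$, their consecutive gaps lie between $K^{-2}$ and $K^{-1}$, and their empirical distribution converges weakly to the uniform law (Hardy and Wright 1979; Niederreiter 1973).

FIRE's cell sizes therefore lie between $n/K^2-1$ and $n/K+1$. For DIRE, take $w_h=1/(K-2)$. Then $L_n=\lfloor n/K\rfloor$, the average largest cell fraction is $O(\log K/K)$, and the average number of cells is $(K+3)/2$. IRE has $K$ cells of nearly equal size. Theorem 2 applies in each stated range.

Let $m_n$ be $3K^2/\pi^2$, $K/2$, or $K$, respectively. In each case $L_n^{-1}\le Cm_n/n$. If $b$ is a continuous function of $F(Y)$, equidistribution gives $(n/m_n)b_n\to Eb(Y)$ in probability. The bound $(n/m_n)|b_n|\le CP_n|b|$ extends this to every integrable $b$, and our $b$ is integrable by (A.8), (A.9), and (C1). This proves (a) and (b).

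Sufficiency in (c) is immediate. If $b_0\ne0$ and $m_n/\sqrt n$ does not tend to zero, then along a subsequence $\sqrt n\hat\theta$ either has a normal limit with nonzero mean or diverges in probability. This proves necessity. Part (d) is Theorem 2(b). ∎

### A.6 Proof of Proposition 1

The central subspace is the first coordinate axis, $\operatorname{var}(X)=I_2$, and $E(R\mid U)=0$. All moments are finite, and $U\mid Y\sim N(Y/2,1/2)$, so (C1) and (C2) hold. Condition (C3) follows from the scale form of $R$. Also,
$$\Omega(Y)=1+\delta e^{-1/4}\sin(Y/2).$$

We have $\psi=e_\delta R$, where $e_\delta$ minimizes $E\{(1+\delta\sin U)e_g^2\}$ subject to $\operatorname{cov}(g,U)=1$. The feasible $e_g$ form a closed affine set that does not depend on $\delta$. At $\delta=0$, the minimizer has $g=Y$, so $e_0=\xi_1$. Since $(1-\delta)Ee_\delta^2\le(1+\delta)Ee_0^2$, Pythagoras' theorem gives $e_\delta\to\xi_1$ in $L^2$.

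Using $E\xi_2^3=2$,
$$b_0=2E\big[(1+\delta\sin U)^{3/2}\{1-\Omega(Y)^{-1}\}e_\delta\big]=2\delta e^{-1/4}E\{\xi_1\sin(Y/2)\}+o(\delta).$$
Gaussian integration by parts gives $E\{\xi_1\sin(Y/2)\}=\tfrac12E\cos(Y/2)=\tfrac12e^{-1/4}$, which completes the proof. ∎
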